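\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\renewcommand{\phi}{\varphi}
\newcommand{\D}{\Diamond}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kfour}{\mathbf{K4}}
\newcommand{\Sfour}{\mathbf{S4}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\Grz}{\mathbf{Grz}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\dom}{\mathfrak{d}}
\newcommand{\ca}{\mathbf{a}}
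\newcommand{\cb}{\mathbf{b}}
\newcommand{\Mult}{\mathsf{M}}
\newcommand{\Bd}{\mathsf{Bd}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\Last}{\mathsf{End}}
\newcommand{\Even}{\mathsf{Even}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\cell}[1]{\begin{tabular}{c}#1\end{tabular}}

\begin{document}

\title{Monodic modal logics with counting quantifiers and rigid binary relations over transitive frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which rigid binary relations can be added to monodic first-order modal logic over transitive frames without losing decidability. The language has equality, counting quantifiers, any number of variables, and unary non-rigid predicates. Its finitely many rigid binary predicates range over a hereditary class $\cC$ of structures. For each of $\Kfour$, $\Sfour$, $\GL$ and $\Grz$ with constant domains, satisfiability is decidable if and only if $\cC$ has bounded shrub-depth, and the same holds for finite satisfiability. Over expanding or decreasing domains the boundary moves. There, finite satisfiability is decidable for every hereditary class of graphs that is well-quasi-ordered with two labels and, among hereditary graph classes of bounded clique-width, for no other. As an application, the products of these four logics with graded multimodal logic with converse are decidable.
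\end{abstract}

\section{Introduction}
\label{sec:intro}

First-order modal logic is undecidable as soon as a modality may govern two free variables, even if all predicates are unary~\cite{Kripke}. The standard remedy is \emph{monodicity}: a modality may govern at most one free variable~\cite{HWZ,WZ}. Decision procedures for monodic fragments depend on the freedom to duplicate individuals and to reconnect them from one world to the next. A \emph{rigid} binary relation, one with the same extension at every world, takes this freedom away.

The simplest such relation is equality, which brings counting with it. Hampson and Kurucz showed that counting to two makes the constant domain one-variable fragment undecidable over linear frames~\cite{HK15}, and over arbitrary frames with the universal modality~\cite{HK12}. On the positive side, Hampson~\cite{Hampson} proved that the one-variable fragment with counting is decidable over $\K$, and found that its complexity can depend on whether domains are constant, expanding or decreasing. Artale, Hampson, Kontchakov, Mazzullo and Wolter~\cite{AHKMW} extended decidability to the monodic guarded and two-variable counting fragments over $\K_n$ and $\mathbf{S5}_n$. These proofs do not cover transitive frames, where a formula can constrain worlds at any distance. Decidability over $\Kfour$ is posed as an open problem in \cite[Section~8]{Hampson}, even for one variable and the quantifiers $\exists_{\leq 0}$ and $\exists_{\leq 1}$.

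Other rigid relations have been studied one at a time, mostly as products of modal logics. Thus $\Kfour\times\mathbf{S5}$ and $\Kfour\times\K$ are decidable~\cite{GKWZ}, while $\Kfour\times\Kfour$ and $\Kfour\times\mathbf{K4.3}$ are not~\cite{GKWZ05}. Over finite frames, decidability of such products can be recovered by letting the domains expand~\cite{GKWZ06}.

This paper replaces the case-by-case approach with a classification. We allow arbitrary first-order quantification and counting over the rigid relations, together with unary non-rigid predicates and monodic modalities. For instance, if the rigid equivalence relation $E$ means `belongs to the same machine', we can write:
\begin{itemize}
\item \emph{``Any part could become the only broken part of its machine''}:\\
$\forall x\,\D\big(\mathsf{Broken}(x)\land\exists_{\leq 1}y\,(E(x,y)\land\mathsf{Broken}(y))\big)$,
\item \emph{``A state is reachable in which every machine has two parts that will never break''}:\\
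$\D\forall x\,\exists_{\geq 2}y\,\big(E(x,y)\land\Box\neg\mathsf{Broken}(y)\big)$.
\end{itemize}
The rigid binary relations are drawn from a hereditary class $\cC$. Equivalently, they obey a universal theory, which may be arbitrary.

Our main result (Theorem~\ref{thm:main}) is that, for $\Kfour$, $\Sfour$, $\GL$ and $\Grz$ over constant domains, \emph{satisfiability is decidable exactly when $\cC$ has bounded shrub-depth}, and so is finite satisfiability. Bounded shrub-depth means that the relations can be read off a labelled tree of bounded height. This covers nested equivalence relations, forests of bounded height and graphs of bounded tree-depth. The question from~\cite{Hampson} belongs to the lowest case, where the tree has height one.

For finite models over expanding or decreasing domains, more is decidable (Theorem~\ref{thm:varying}). The relevant property is now well-quasi-ordering with labels, which linear orders and cographs have. This condition is exact for hereditary graph classes of bounded clique-width (Corollary~\ref{cor:varying}). Table~\ref{tab:results} displays the outcome for graphs.

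\begin{table}[ht]\footnotesize
\centerline{
\begin{tabular}{|c||c|c|}
\hline
Hereditary class of graphs & \cell{Constant domains\\ (arbitrary or finite models)} & \cell{Expanding or decreasing\\ domains (finite models)}\\
\hline\hline
Bounded shrub-depth & \cell{decidable\\ Theorem~\ref{thm:main}} & \cell{decidable\\ Corollary~\ref{cor:varying}}\\
\hline
\cell{$2$-wqo,\\ unbounded shrub-depth} & \cell{undecidable\\ Theorem~\ref{thm:main}} & \cell{decidable\\ Corollary~\ref{cor:varying}}\\
\hline
\cell{Bounded clique-width,\\ not $2$-wqo} & \cell{undecidable\\ Theorem~\ref{thm:main}} & \cell{undecidable\\ Corollary~\ref{cor:varying}}\\
\hline
Unbounded clique-width & \cell{undecidable\\ Theorem~\ref{thm:main}} & \cell{not classified\\ Question~\ref{q:cw}}\\
\hline
\end{tabular}}
\caption{Satisfiability for $\Kfour$, $\Sfour$, $\GL$ and $\Grz$ with a rigid graph}
\label{tab:results}
\end{table}

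The main new tool is Lemma~\ref{lem:saturation}. Along a transitive relation, large populations of individuals can be made infinite, coherently through all later worlds, in such a way that the remaining populations stay bounded. The lemma turns a finite system describing one individual into a finite system describing a whole block of individuals, and so it can be applied again one level higher. To show that our decidability and undecidability results meet, we use theorems of structural graph theory due to Ossona de Mendez, Pilipczuk and Siebertz~\cite{OPS}, Dumas and Lopez~\cite{DL}, and Duron, M\"ahlmann and Toru\'nczyk~\cite{DMT}.

\subsection{Outline of paper}

Section~\ref{sec:prelim} fixes the language, its semantics and the properties of classes that we need. Section~\ref{sec:constant} states the main theorem and proves its decidability half, and Section~\ref{sec:undec} proves the other half. Expanding and decreasing domains are treated in Section~\ref{sec:varying}. Section~\ref{sec:products} draws consequences for product logics, and Section~\ref{sec:discussion} lists what remains open.

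\section{Preliminaries}
\label{sec:prelim}

\subsection{Monodic Formulas with Rigid Relations}

Let $\tau$ be a finite, possibly empty, set of binary predicate symbols, and take countably many unary predicate symbols and variables. Formulas are given by
\[
\phi\ ::=\ P(x)\ \mid\ E(x,y)\ \mid\ x=y\ \mid\ \neg\phi\ \mid\ (\phi_1\land\phi_2)\ \mid\ \exists_{\leq c}x\,\phi\ \mid\ \D\phi,
\]
where $P$ is unary, $E\in\tau$, $c\in\mathbb{N}$, and $\D$ is applied only to formulas with at most one free variable. The other connectives and quantifiers, and $\Box$, are the usual abbreviations. Since equality is present, the counting quantifiers can be effectively rewritten in terms of $\exists$.

\subsection{Semantics}

All structures are non-empty and all substructures are induced. A \emph{model} is a tuple $\M=(W,R,\fA,\dom,\mathfrak{I})$. Here $(W,R)$ is a transitive frame, $\fA$ is a $\tau$-structure, $\dom(w)$ is a non-empty subset of $\fA$, and $\mathfrak{I}(w,P)\subseteq\dom(w)$, for $w\in W$. At $w$, variables range over $\dom(w)$, the symbols of $\tau$ are interpreted by $\fA$, and $P$ is interpreted by $\mathfrak{I}(w,P)$. For $a\in\dom(w)$ we put
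\[
w\models\D\psi(a)\quad\Longleftrightarrow\quad v\models\psi(a)\ \text{ for some $v$ with $wRv$ and $a\in\dom(v)$},
\]
omitting the condition on $a$ if $\psi$ is a sentence. The domains are \emph{constant} if every $\dom(w)$ is the whole of $\fA$. They are \emph{expanding} if $wRv$ implies $\dom(w)\subseteq\dom(v)$, and \emph{decreasing} if it implies $\dom(w)\supseteq\dom(v)$.\footnote{The condition $a\in\dom(v)$ matters only for decreasing domains. It is the convention of~\cite{HK15}, and it matches decreasing product frames.} The model is \emph{finite} if $W$ and $\fA$ are finite.

Throughout, $\bfL$ is one of $\Kfour$, $\Sfour$, $\GL$, $\Grz$. The frames for $\Kfour$ are the transitive frames, and those for $\GL$ are the transitive frames with no infinite sequence $w_0Rw_1R\cdots$. The frames for $\Sfour$ and $\Grz$ are their respective reflexive closures. Replacing every $\D\psi$ by $\psi\lor\D\psi$ therefore reduces $\Sfour$ to $\Kfour$ and $\Grz$ to $\GL$. In proofs of decidability we consider only $\Kfour$ and $\GL$.

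A class $\cC$ of finite $\tau$-structures is \emph{hereditary} if it is closed under isomorphisms and substructures. A structure is \emph{locally in $\cC$} if all its finite substructures belong to $\cC$. A \emph{$\cC$-model} is a model in which the substructure on each $\dom(w)$ is locally in $\cC$. A sentence is \emph{(finitely) $(\bfL,\cC)$-satisfiable} if it holds at some world of a (finite) $\cC$-model on a frame for $\bfL$. The class $\cC$ is fixed and is not part of the input.

\subsection{Classes of Rigid Structures}

A \emph{$d$-nest} is a set with equivalence relations ${\sim_0}\subseteq\dots\subseteq{\sim_d}$, where $\sim_0$ is the identity and $\sim_d$ is universal. We call the $\sim_j$-classes \emph{$j$-blocks} and regard them as $j$-nests. Let $\lev(a,b)$ be the least $j$ with $a\sim_jb$.

A \emph{$(d,m)$-tree-model} of $\fA$ consists of a $d$-nest on the universe of $\fA$, a labelling $\lambda$ with values in $\{1,\dots,m\}$, and a \emph{table} $(T_E)_{E\in\tau}$ of sets of triples, such that
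\[
\fA\models E(a,b)\quad\Longleftrightarrow\quad(\lambda(a),\lambda(b),\lev(a,b))\in T_E.
\]
The class $\cC$ has \emph{bounded shrub-depth} if, for some $d$ and $m$, all its members have $(d,m)$-tree-models. For graphs, which are always simple and undirected, this notion is due to Ganian et al.~\cite{Ganian}.

A quasi-order is a \emph{wqo} if every infinite sequence contains an earlier term that is below a later one. We call $\cC$ \emph{$k$-wqo} if its members, coloured in all possible ways with $k$ colours, form a wqo under colour-preserving embeddings. It is \emph{labelled-wqo} if this holds for every $k$.

We write $\equiv_k$ for agreement on all monadic second-order (MSO) sentences of quantifier rank at most $k$. The next fact is a standard instance of the composition method~\cite{Shelah}; compare~\cite{GH}.

\begin{lemma}
\label{lem:comp}
Given $k$ and a finite relational signature, one can compute $q\geq1$ with the following property. The $\equiv_k$-class of a disjoint union of countably many structures depends only on the number of summands in each $\equiv_k$-class, counted up to $q$.
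\end{lemma}
\begin{proof}
Present MSO with set variables only, and with the atoms $X\subseteq Y$ and $E\cap(X_1\times\dots\times X_r)\neq\emptyset$. Treat free set variables as unary predicates. For $k=0$ take $q=1$. Suppose that $q$ works for rank $k$ with one more unary predicate, and that there are at most $p$ classes in that setting. Any distribution of at least $pq$ summands among $p$ classes can be copied, up to $q$, with any other supply of at least $pq$ summands. Hence $pq$ works for rank $k+1$.
\end{proof}

By induction on $d$, every countable $d$-nest with finitely many colours is $\equiv_k$-equivalent to a finite one. For first-order equivalence of rank $k\geq1$, the lemma holds with $q=k$, by the usual game argument.

\section{Decidable logics over constant domains}
\label{sec:constant}

\begin{theorem}
\label{thm:main}
Let $\tau$ be a finite set of binary predicate symbols, let $\cC$ be a hereditary class of finite $\tau$-structures, and let $\bfL\in\{\Kfour,\Sfour,\GL,\Grz\}$. Over constant domains, the following are equivalent:
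\begin{enumerate}[label={\rm(\roman*)}]
\item $(\bfL,\cC)$-satisfiability is decidable;
\item finite $(\bfL,\cC)$-satisfiability is decidable;
\item $\cC$ has bounded shrub-depth.
\end{enumerate}
If {\rm(iii)} holds, then satisfiability is decidable in elementary time, and for $\GL$ and $\Grz$ it coincides with finite satisfiability.
\end{theorem}

In this section we derive the consequences of (iii). We begin by reducing to the case where the rigid structure is a nest.

\begin{lemma}
\label{lem:nests}
Let $\cC$ be hereditary and of bounded shrub-depth. There are $d$ and a polynomial-time translation $\phi\mapsto\phi'$ such that, over constant domains, $\phi$ is (finitely) $(\bfL,\cC)$-satisfiable if and only if $\phi'$ has a (finite) model on a frame for $\bfL$ whose rigid structure is a $d$-nest.
\end{lemma}
\begin{proof}
Suppose that all members of $\cC$ have $(d,m)$-tree-models. As in~\cite{Ganian}, $d$ applications of Higman's lemma show that the finite $d$-nests are labelled-wqo. There are finitely many tables, so the finite structures with a $(d,m)$-tree-model form a wqo. Let $\fB_1,\dots,\fB_p$ be the minimal ones outside $\cC$. By compactness, a structure has a $(d,m)$-tree-model if all its finite substructures do. So a structure is locally in $\cC$ exactly when it has a $(d,m)$-tree-model and embeds no $\fB_i$.

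Take $m$ fresh unary predicates for the labels. Let $\phi'$ say that they partition the domain, that each of them satisfies
\begin{equation}
\label{eq:static}
\forall x\,\big((P(x)\to\Box P(x))\land(\neg P(x)\to\Box\neg P(x))\big),
\end{equation}
and that, for some table, $\phi$ holds and no $\fB_i$ embeds, where each $E(x,y)$ is replaced by its quantifier-free definition from the table. By transitivity, \eqref{eq:static} fixes the labels throughout the generated submodel. The equivalence follows.
\end{proof}

Next we pass from models to quasimodels, following the general method of~\cite{WZ,GKWZ}. Because of the rigid relations, a quasistate here is an entire structure coloured by types. We give the definitions for all three kinds of domains, for use in Section~\ref{sec:varying}.

\begin{definition}[Systems and Quasistates]
A \emph{system} is a triple $\cS=(S,\lhd,\Delta)$, where $\lhd$ is a transitive relation on a non-empty set $S$ of \emph{states}, and $\Delta(s)$ is a family of subsets of $\{t:s\lhd t\}$, for each $s\in S$. A \emph{specification} is a triple $\Sigma=(\cS,\chi,\chi_0)$, where $\cS$ is a finite system and $\chi,\chi_0$ are MSO sentences about $\tau$-structures coloured by $S$.

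A \emph{coloured structure} is a pair $\ca=(\fA,f)$, where $\fA$ is countable and locally in $\cC$, and $f$ maps $\fA$ to $S$. It is a \emph{quasistate} if it satisfies $\chi$. For $\cb=(\fB,g)$, there is a \emph{step} $\ca\to\cb$ if
\begin{itemize}
\item[--] $\fA=\fB$, $\fA\subseteq\fB$ or $\fA\supseteq\fB$, according as domains are constant, expanding or decreasing, and
\item[--] $f(a)\lhd g(a)$ for every common element $a$.
\end{itemize}
A \emph{demand} of $\ca$ is a pair $(a,U)$ with $a\in\fA$ and $U\in\Delta(f(a))$. The step \emph{meets} this demand if $a\in\fB$ and $g(a)\in U$.
\end{definition}

For each kind of domain, the relation $\to$ is transitive.

\begin{definition}[Quasimodels]
A \emph{quasimodel} for $\Sigma$ is a rooted tree, with every node at finite depth, whose nodes are labelled by quasistates so that:
\begin{enumerate}[label={\bf(qm\arabic*)},leftmargin=4em]
\item\label{qm:root} the root satisfies $\chi_0$,
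\item\label{qm:step} there is a step from each node to each of its children,
\item\label{qm:demand} every demand of a node is met by the step to one of its children.
\end{enumerate}
It is \emph{well-founded} if it has no infinite branch, and \emph{finite} if the tree and all its quasistates are finite.
\end{definition}

\begin{lemma}
\label{lem:qm}
From a sentence $\phi$ one can compute specifications $\Sigma_\phi$ and $\Sigma^*_\phi$, the first of which uses only first-order sentences, such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item Over constant domains, $\phi$ is $(\Kfour,\cC)$-satisfiable iff $\Sigma_\phi$ has a quasimodel, and $(\GL,\cC)$-satisfiable iff $\Sigma_\phi$ has a well-founded quasimodel.
\item Over each kind of domain, $\phi$ is finitely $(\GL,\cC)$-satisfiable iff $\Sigma_\phi$ has a finite quasimodel, and finitely $(\Kfour,\cC)$-satisfiable iff $\Sigma^*_\phi$ has a finite quasimodel.
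\end{enumerate}
\end{lemma}
\begin{proof}
If $\psi$ is a sentence, then $\D\psi$ is equivalent to $\exists x\,\D(\psi\land x=x)$ over each kind of domain. So we may assume that the modal subformulas $\D\psi_1,\dots,\D\psi_n$ of $\phi$ each have exactly one free variable.

A state is a tuple $t=(t_P,t_\circ,t_\D,t_!)$, where $t_P$ is a set of unary predicates of $\phi$, the other components are subsets of $\{1,\dots,n\}$, and $t_!\subseteq t_\D$. The components $t_\circ$ and $t_\D$ record which $\psi_i$ and which $\D\psi_i$ hold, and $t_!$ records the diamonds to be witnessed at a child. Put
\[
t\lhd u\iff u_\circ\cup u_\D\subseteq t_\D,\qquad
\Delta(t)=\big\{\{u:t\lhd u,\ i\in u_\circ\}:i\in t_!\big\}.
\]
For a subformula $\psi$, obtain a first-order formula $\overline\psi$ about a colouring $f$ by reading each outermost $\D\psi_i(y)$ as `$i\in f(y)_\D$' and each remaining $P(y)$ as `$P\in f(y)_P$'. Call $f$ \emph{consistent} if $i\in f(a)_\circ$ is equivalent to $\overline{\psi_i}(a)$, for all $i$ and $a$. A \emph{companion} of $f$ is a consistent colouring $g$ of the same structure with $g(b)_\circ\subseteq g(b)_\D=f(b)_\D$ for all $b$.

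In both specifications, $\chi_0=\overline\phi$. In $\Sigma_\phi$, the sentence $\chi$ says that $f$ is consistent and that $f(a)_!=f(a)_\D$ for all $a$. In $\Sigma^*_\phi$, it says that $f$ is consistent and that, whenever $i\in f(a)_\D\setminus f(a)_!$, some companion $g$ has $i\in g(a)_\circ$.

\smallskip
($\Rightarrow$) Let $\phi$ hold at a world $r$. We may assume that the model is countable, by the L\"owenheim--Skolem theorem applied to it as a two-sorted structure; a subframe of a frame for $\GL$ is again one. Colour $\dom(w)$ by the map $f_w$ that records what is true at $w$, with $f_w(a)_!=f_w(a)_\D$. The finite $R$-paths from $r$, each labelled by the coloured structure at its last world, form a quasimodel for $\Sigma_\phi$. On a frame for $\GL$ it is well-founded, and it is finite if the model is also finite.

For a finite transitive model and $\Sigma^*_\phi$, call $v$ a \emph{strict} successor of $w$ if $wRv$ but not $vRw$. Use only paths of strict successors, and put $i\in f_w(a)_!$ iff $\D\psi_i(a)$ is witnessed at a strict successor of $w$. Any other witness $v$ satisfies $wRvRw$, so $\dom(v)=\dom(w)$ and $f_v$ is a companion of $f_w$. This gives a finite quasimodel.

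\smallskip
($\Leftarrow$) Take a quasimodel. For expanding domains, first rename elements so that an element that is new at a node occurs only in the subtree of that node. In all three cases, the structures at the nodes are now substructures of their union, which serves as the rigid structure.

For $\Sigma_\phi$, the worlds are the nodes, and a node sees its proper descendants. For $\Sigma^*_\phi$, add over each node one further world for each companion of its colouring. A node and its companions all see those companions, the proper descendants of the node, and their companions. The frame is transitive. It is finite if the quasimodel is finite, and for a well-founded quasimodel of $\Sigma_\phi$ it is a frame for $\GL$.

Write $f_w$ for the colouring at $w$, and use it to interpret the unary predicates. Then $i\in f_w(a)_\D$ iff $i\in f_v(a)_\circ$ for some successor $v$ of $w$ containing $a$. From right to left this follows from the transitivity of $\to$ and the definition of a companion. From left to right it follows from \ref{qm:demand} and $\chi$. By consistency and induction, each subformula $\psi$ is equivalent to $\overline\psi$ at every world. So $\phi$ holds at the root.
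\end{proof}

For the rest of this section, domains are constant and $\cC$ is the class of finite $d$-nests. Up to isomorphism, a coloured $(j+1)$-nest is a multiset of coloured $j$-nests. This suggests the following operation.

\begin{definition}[Multiset Systems]
Let $\cS$ be a system. The states of $\Mult(\cS)$ are the non-empty countable multisets $\mu=[s_i]_{i\in I}$ of states of $\cS$. A \emph{matching} from $\mu$ to $\nu$ is a multiset of pairs $[(s_i,t_i)]_{i\in I}$ with $\mu=[s_i]_{i\in I}$, $\nu=[t_i]_{i\in I}$, and $s_i\lhd t_i$ for all $i$. Put $\mu\lhd\nu$ if there is such a matching. The family $\Delta(\mu)$ consists of the sets
\[
\langle\mu,s,U\rangle=\{\nu:\text{some matching from $\mu$ to $\nu$ contains a pair in $\{s\}\times U$}\},
\]
where $s$ occurs in $\mu$ and $U\in\Delta(s)$.
\end{definition}

Two enumerations of a multiset differ by a bijection of their index sets. So a matching from $\mu$ can be indexed along any given enumeration of $\mu$, and a chosen pair $(s,t)$ can be placed at any index carrying $s$. In particular, $\lhd$ is transitive on $\Mult(\cS)$.

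For sets $X,Y$ of states of any system, put
\[
\Phi_X(Y)=\{s\in X:U\cap Y\neq\emptyset\text{ for all }U\in\Delta(s)\}.
\]
This operator is monotone in $Y$.

\begin{lemma}
\label{lem:fix}
Let $\Sigma=(\cS,\chi,\chi_0)$ be a specification. Identify the states of $\Mult^d(\cS)$ with the isomorphism types of countable coloured $d$-nests, and let $X$ be the set of those satisfying $\chi$. Then $\Sigma$ has a quasimodel iff the greatest fixed point of $\Phi_X$ contains a state satisfying $\chi_0$. It has a well-founded quasimodel iff the least fixed point does.
\end{lemma}
\begin{proof}
Write $[\ca]$ for the isomorphism type of $\ca$. A step of a $(j+1)$-nest is a family of independent steps of its $j$-blocks, and a demand is a demand of one of these blocks. By induction on $d$, the $\lhd$-successors of $[\ca]$ are therefore the $[\cb]$ with $\ca\to\cb$, and the members of $\Delta([\ca])$ are the sets
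\[
\{[\cb]:\ca\to\cb\text{ meets }\delta\},\qquad\text{for the demands $\delta$ of $\ca$.}
\]
So the set $Y$ of types occurring in a quasimodel satisfies $Y\subseteq\Phi_X(Y)$. If the quasimodel is well-founded, then $Y$ lies in the least fixed point, by well-founded induction. Conversely, starting from a member of a fixed point, we can build a tree by choosing, for each demand of each node, a child whose type is in that fixed point. For the least fixed point, choose children that enter it at an earlier ordinal stage.
\end{proof}

We shall replace $\Mult^d(\cS)$ by a finite part of itself. The \emph{restriction} $\cS|F$ of a system to a non-empty set $F$ of states has the relation $\lhd$ restricted to $F$, and the families $\{U\cap F:U\in\Delta(s)\}$. Note that $\Mult(\cS|F)$ is the restriction of $\Mult(\cS)$ to the multisets over $F$. Systems are compared by a form of alternating simulation~\cite{AHKV}.

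\begin{definition}[Simulations]
A \emph{simulation} from $\cS$ to $\cS'=(S',\lhd',\Delta')$ is a relation $Z\subseteq S\times S'$ such that:
\begin{enumerate}[label={\bf(sim\arabic*)},leftmargin=4em]
\item\label{sim:total} every $s\in S$ is related to some $s'\in S'$,
\item\label{sim:step} if $sZs'$ and $s\lhd t$, then $tZt'$ for some $t'$ with $s'\lhd't'$,
\item\label{sim:demand} if $sZs'$ and $U'\in\Delta'(s')$, then there is $U\in\Delta(s)$ such that every member of $U$ is related to a member of $U'$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:sim}
Let $Z$ be a simulation from $\cS$ to $\cS'$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Its composition with a simulation from $\cS'$ to $\cS''$ is a simulation.
\item Let $\Mult(Z)$ relate $[s_i]_{i\in I}$ to $[s_i']_{i\in I}$ whenever $s_iZs_i'$ for all $i$. Then $\Mult(Z)$ is a simulation from $\Mult(\cS)$ to $\Mult(\cS')$.
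\item If $Z[X]\subseteq X'$, then $Z$ maps the greatest and least fixed points of $\Phi_X$ into those of $\Phi_{X'}$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate. In (ii), conditions \ref{sim:total} and \ref{sim:step} are checked index by index. For \ref{sim:demand}, let $\mu=[s_i]$ and $\mu'=[s'_i]$ with $s_iZs'_i$, and consider $\langle\mu',s'_j,U'\rangle$. Choose $U\in\Delta(s_j)$ by \ref{sim:demand} for $Z$. Any $\nu\in\langle\mu,s_j,U\rangle$ can be written as $[t_i]$ with $s_i\lhd t_i$ and $t_j\in U$. Choose $t'_j\in U'$ with $t_jZt'_j$, and choose the other $t'_i$ by \ref{sim:step}. Then $\nu$ is related to $[t'_i]\in\langle\mu',s'_j,U'\rangle$.

For (iii), condition \ref{sim:demand} gives $Z[\Phi_X(Y)]\subseteq\Phi_{X'}(Z[Y])$ for every $Y$. Hence $Y\subseteq\Phi_X(Y)$ implies $Z[Y]\subseteq\Phi_{X'}(Z[Y])$, which settles the greatest fixed point. For the least, use transfinite induction on the stages.
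\end{proof}

We come to the central lemma. The idea of replacing large multiplicities by $\omega$ is familiar from Karp and Miller~\cite{KM}. The difficulty here is that no single threshold is stable: individuals may leave a populous state one at a time, so that the state ceases to be populous while none of its successors becomes so. We therefore measure a state together with everything above it, against a threshold that falls as we move up.

\begin{lemma}
\label{lem:saturation}
Let $\cS$ be a system with $n$ states, and let $q\geq1$. Let $\Bd$ be the finite set of non-empty multisets with all multiplicities in $\{0,\dots,qn^{n+1}\}\cup\{\omega\}$. There is a simulation from $\Mult(\cS)$ to $\Mult(\cS)|\Bd$ that relates only multisets whose multiplicities agree when counted up to $q$.
\end{lemma}
\begin{proof}
For $V\subseteq S$, let $\mu(V)$ be the total multiplicity of $V$ in $\mu$. Put $V^\lhd=\{t:s\lhd t\text{ for some }s\in V\}$ and $V^\uparrow=V\cup V^\lhd$, omitting braces around single states. By transitivity, a pair of a matching that starts in $V^\uparrow$ ends in $V^\lhd$. So $\mu\lhd\nu$ implies
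\begin{equation}
\label{eq:flow}
\nu(V^\lhd)\geq\mu(V^\uparrow)\qquad\text{and}\qquad\nu(S\setminus V^\lhd)\leq\mu(S\setminus V^\uparrow).
\end{equation}
Call a state $s$ \emph{heavy} in $\mu$ if
\[
\mu(s)\geq q\qquad\text{and}\qquad\mu(s^\uparrow)\geq qn^{|s^\uparrow|}.
\]
Put $K=qn^n$. A state that is not heavy has multiplicity less than $K$.

\paragraph{Step 1)} \emph{If $s$ is heavy in $\mu$ and $\mu\lhd\nu$, then some $t\in s^\lhd$ is heavy in $\nu$.}

By \eqref{eq:flow} we have $\nu(s^\lhd)\geq qn^{|s^\uparrow|}$, so some $t\in s^\lhd$ has $\nu(t)\geq qn^{|s^\uparrow|-1}\geq q$. Now $t^\uparrow\subseteq s^\lhd\subseteq s^\uparrow$. If $t^\uparrow=s^\uparrow$, then $\nu(t^\uparrow)=\nu(s^\lhd)\geq qn^{|t^\uparrow|}$. Otherwise $|t^\uparrow|\leq|s^\uparrow|-1$, and $\nu(t)$ alone is at least $qn^{|t^\uparrow|}$. In both cases $t$ is heavy.

\paragraph{Step 2)} Call $H\subseteq S$ \emph{admissible} for $\mu$ if:
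\begin{enumerate}[label=(\alph*)]
\item the states of $H^\uparrow$ that are heavy in $\mu$ are exactly those in $H$, and
\item $\mu(S\setminus H^\uparrow)\leq K\,|S\setminus H^\uparrow|$.
\end{enumerate}
Let $\mu^H$ be the result of raising the multiplicity of every state of $H$ to $\omega$. Let $Z$ relate $\mu$ to $\mu^H$ for every admissible $H$. By (a) and (b), $\mu^H$ belongs to $\Bd$ and agrees with $\mu$ up to $q$. The set of all heavy states is admissible, so \ref{sim:total} holds.

\paragraph{Step 3)} \emph{If $H$ is admissible for $\mu$, then every matching from $\mu$ to $\nu$ extends to a matching from $\mu^H$ to $\nu^G$, for some $G$ admissible for $\nu$.}

Let $G$ be the set of states of $H^\lhd$ that are heavy in $\nu$. Then $G^\uparrow\subseteq H^\lhd$, which gives (a). No state of $H^\lhd\setminus G^\uparrow$ is heavy in $\nu$, so \eqref{eq:flow} gives
\begin{align*}
\nu(S\setminus G^\uparrow)&=\nu(S\setminus H^\lhd)+\nu(H^\lhd\setminus G^\uparrow)\\
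&\leq K\,|S\setminus H^\uparrow|+K\,|H^\lhd\setminus G^\uparrow|\ \leq\ K\,|S\setminus G^\uparrow|.
\end{align*}
This is (b). Now add to the matching $\omega$ copies of every pair $(s,t)\in H\times G$ with $s\lhd t$. Every $s\in H$ occurs in such a pair by Step~1, and every $t\in G$ does by definition. The result is a matching from $\mu^H$ to $\nu^G$.

\medskip
Step~3 gives \ref{sim:step}. For \ref{sim:demand}, consider $\langle\mu^H,s,U\rangle\cap\Bd$. Since $q\geq1$, the state $s$ already occurs in $\mu$. If $\nu\in\langle\mu,s,U\rangle$, extend a witnessing matching by Step~3. The pair in $\{s\}\times U$ is retained, so $\nu$ is related to $\nu^G\in\langle\mu^H,s,U\rangle\cap\Bd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming {\rm(iii)}]
By Lemma~\ref{lem:nests} we may work over $d$-nests. Let $\Sigma=(\cS,\chi,\chi_0)$ be a specification. Let $k$ bound the ranks of $\chi$ and $\chi_0$, and take $q$ from Lemma~\ref{lem:comp}, large enough for coloured $j$-nests for all $j\leq d$. Define
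\[
\cS_0=\cS,\qquad\cS_{j+1}=\Mult(\cS_j)|\Bd_j,
\]
where $\Bd_j$ is given by Lemma~\ref{lem:saturation} for $\cS_j$ and $q$. Then $\cS_j$ is a finite restriction of $\Mult^j(\cS)$.

There is a simulation $Z_j$ from $\Mult^j(\cS)$ to $\cS_j$ that relates only $\equiv_k$-equivalent nests. Indeed, let $Z_0$ be the identity, and let $Z_{j+1}$ be $\Mult(Z_j)$ followed by the simulation of Lemma~\ref{lem:saturation}. This is a simulation by Lemma~\ref{lem:sim}, and both factors preserve $\equiv_k$ by Lemma~\ref{lem:comp}.

In particular, $Z_d$ preserves $\chi$ and $\chi_0$. By Lemma~\ref{lem:sim}(iii), if either fixed point in Lemma~\ref{lem:fix} contains a state satisfying $\chi_0$, then so does the corresponding fixed point in $\cS_d$. The converse holds because the operator of a restriction is pointwise included in that of the full system.

These fixed points can be computed. A matching between members of $\Bd_j$ is a matrix with prescribed row and column sums. An entry above the finite bound of $\Bd_j$ lies in a row and a column with infinite sum, and may be replaced by $\omega$. So finitely many matrices suffice to compute $\cS_{j+1}$ from $\cS_j$. To evaluate $\chi$ or $\chi_0$ at a state of $\cS_d$, replace each $\omega$ by $q$ at every level; this produces an $\equiv_k$-equivalent finite nest. Hence it is decidable, uniformly in $d$, whether $\Sigma$ has a quasimodel, and whether it has a well-founded one.

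Next, \emph{if $\Sigma$ has a well-founded quasimodel, then it has a finite one}. Define $\theta_0=\bot$, and let $\theta_{\ell+1}$ say:
\begin{equation}
\label{eq:theta}
\text{$\chi$ holds, and every demand is met by a step to a model of $\theta_\ell$.}
\end{equation}
A step is a recolouring, so these are MSO sentences. The least fixed point in $\cS_d$ is reached at a finite stage $\ell$, so some countable coloured nest satisfies $\chi_0\land\theta_\ell$. By the remark after Lemma~\ref{lem:comp}, so does a finite one. A finite nest has finitely many demands, and unfolding \eqref{eq:theta} gives a finite quasimodel.

Lemma~\ref{lem:qm} now yields (i), (ii) and the assertion about $\GL$ and $\Grz$. For satisfiability we need only $\Sigma_\phi$, so we may use first-order equivalence and $q=k$ in the algorithm. If $\cS_j$ has $n$ states, then $\cS_{j+1}$ has at most $(qn^{n+1}+2)^n$. For fixed $d$ the running time is therefore elementary.
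\end{proof}

The argument uses branching in an essential way: each added individual receives children of its own to meet its demands. A linear frame has no room for these, which agrees with the undecidability results of~\cite{HK15}.

\section{Undecidable logics}
\label{sec:undec}

Say that $\cC$ \emph{defines paths} if there is a first-order formula $\sigma(x,y)$, over $\tau$, equality and some unary predicates, with the following property. For every $n\geq1$, some member of $\cC$ has an expansion in which $\sigma$ defines exactly $\{(a_i,a_{i+1}):i<n\}$, for distinct $a_0,\dots,a_n$. If $\sigma$ can be chosen existential, then $\cC$ defines paths \emph{existentially}.

It is enough to define undirected graphs with arbitrarily long induced paths. Three more unary predicates, marking positions modulo~$3$, then select a path and orient it, and an existential formula stays existential. In particular, a class that (existentially) transduces all paths, in the sense of~\cite{OPS,DL}, defines paths (existentially).

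\begin{theorem}
\label{thm:undec}
Let $\cC$ be a hereditary class that defines paths. Then $(\bfL,\cC)$-satisfiability and finite $(\bfL,\cC)$-satisfiability are undecidable over constant domains. If $\cC$ defines paths existentially, then both are also undecidable over expanding domains and over decreasing domains.
\end{theorem}

We check a computation written along the path by moving two heads in step. A transitive frame has no `next' world, so a head could skip positions. To prevent this we move the heads backwards, towards their origins, and argue by induction from there. Backward encodings are used in~\cite{HK15}, and related arguments for products of transitive frames appear in~\cite{GKWZ05}.

\begin{proof}
Consider deterministic Turing machines started on an empty one-way tape, which never leave the tape and which repeat a halting configuration forever. The accepting machines and the rejecting machines are recursively inseparable. It therefore suffices to compute from $M$ a sentence $\phi_M$ such that:
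\begin{itemize}
\item[--] if $M$ accepts, then $\phi_M$ has a finite constant domain $\cC$-model on a strict linear order, and one on a reflexive linear order;
\item[--] if $M$ rejects, then $\phi_M$ has no model with the domains in question.
\end{itemize}

Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. A letter is \emph{accepting} or \emph{rejecting} if it contains such a state. Let $c_t$ describe the first $t+2$ cells at time $t$, and put $u=u_0u_1\cdots=\#c_0\#c_1\#\cdots$. For $\beta\neq\#$, let $h(\alpha\beta\gamma)$ be the next content of a cell holding $\beta$ between $\alpha$ and $\gamma$, where $\#$ counts as a cell without the head. Let $h(\alpha\#\gamma)$ be a blank followed by $\#$. Then
\[
u=u_0u_1u_2u_3\ h(u_0u_1u_2)\ h(u_1u_2u_3)\cdots.
\]
Let $p_i$ be the position at which the factor $h(u_iu_{i+1}u_{i+2})$ begins. So $p_0=4$ and $p_{i+1}-p_i\in\{1,2\}$.

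The \emph{static} predicates are the unary predicates of $\sigma$, one predicate for each letter, and $B$, $\Last$, $O_e$, $\Even_e$, for $e=1,2$. We also use predicates $X_e$ for the heads and $\Low_e$ for the positions before them. Head $e$ moves along $\sigma_e$, where $\sigma_1=\sigma$ and
\[
\sigma_2(x,y)=B(x)\land B(y)\land\big(\sigma(x,y)\lor\exists z\,(\sigma(x,z)\land\neg B(z)\land\sigma(z,y))\big).
\]
Let $\zeta$ be the conjunction of the universal closures of the following, for $e=1,2$.
\begin{enumerate}[label={\bf(z\arabic*)},leftmargin=3em]
\item\label{z:static} Every static predicate satisfies \eqref{eq:static}.
\item\label{z:chain} The relation $\sigma$ is a partial injection. Each of $O_e$ and $X_e$ holds of exactly one element. The $O_1$-element has no $\sigma$-predecessor. An element that satisfies $O_1$ or has a $\sigma$-predecessor has a $\sigma$-successor iff it does not satisfy $\Last$.
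\item\label{z:start} Every element carries exactly one letter, which is not rejecting. The $\sigma$-chain from the $O_1$-element begins with four elements spelling $u_0u_1u_2u_3$, followed by the $O_2$-element.
\item\label{z:copy} If the $\sigma$-chain from the $X_1$-element begins by spelling $\alpha\beta\gamma$, then the $\sigma$-chain from the $X_2$-element begins by spelling $h(\alpha\beta\gamma)$, and continues with a $\sigma_2$-successor of the $X_2$-element.
\item\label{z:parity} $\sigma_e(x,y)\to(\Even_e(x)\leftrightarrow\neg\Even_e(y))$, and\\
$X_1(x)\land X_2(y)\to(O_1(x)\leftrightarrow O_2(y))\land(\Even_1(x)\leftrightarrow\Even_2(y))$.
\item\label{z:back} $X_e(y)\land\neg O_e(y)\to\exists x\,(\sigma_e(x,y)\land\D X_e(x))$.
\item\label{z:low} The sets $\Low_e$ and $X_e$ are disjoint. Their union contains the $O_e$-element and every $\sigma_e$-successor of an element of $\Low_e$.
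\item\label{z:future} $\neg\Low_e(x)\to\Box\neg\Low_e(x)$, and $\Low_e(x)\to\D X_e(x)$.
\end{enumerate}
Let $\phi_M$ say that $\zeta\land\Box\zeta$ holds and that the $X_1$-element carries an accepting letter.

\medskip
Suppose that $M$ accepts, and let $u_N$ be accepting. Take an expansion of a member of $\cC$ in which $\sigma$ defines a path $a_0,\dots,a_n$ with $n=p_{N+1}$. Give $a_i$ the letter $u_i$, and give all other elements the blank. Write $a^1_i=a_i$ and $a^2_i=a_{p_i}$. Let $B$ consist of all the $a^2_i$, and put $\Last=\{a_n\}$, $O_e=\{a^e_0\}$ and $\Even_e=\{a^e_i:i\text{ even}\}$. Take the worlds $0,\dots,N$, with $R$ either $>$ or $\geq$. At world $i$ put $X_e=\{a^e_i\}$ and $\Low_e=\{a^e_j:j<i\}$. Then $\zeta$ holds everywhere, and $\phi_M$ holds at $N$.

\medskip
Now suppose that $M$ rejects and that $\phi_M$ holds at a world $r$. Pass to the submodel generated by $r$, so that $\zeta$ holds everywhere. Let $x_e(w)$ be the $X_e$-element at $w$.

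\paragraph{Step 1)} \emph{The maximal $\sigma$-chain $a_0,a_1,\ldots$ from the $O_1$-element is the same at every world.}

Over constant domains this follows from \ref{z:static}. Otherwise $\sigma$ is existential. Consider the structures at $r$ and at $w$, with their static predicates. One is a substructure of the other, so its chain is an initial segment of the chain of the other, by \ref{z:chain}. If this segment is finite, then its last element satisfies $\Last$, and so the other chain stops there too.

The $a_i$ are distinct by \ref{z:chain}. Put $a^1_i=a_i$. At every world, $\sigma_2$ is a partial injection and the $O_2$-element is $a_4$. So the maximal $\sigma_2$-chain $a^2_0,a^2_1,\ldots$ from $a_4$ is a subsequence of the $a_i$, and it too is the same at every world. Below, an equation involving $a^e_i$ includes the assertion that $a^e_i$ exists.

\paragraph{Step 2)} \emph{If $x_e(w)=a^e_i$ and $wRv$, then $x_e(v)=a^e_j$ for some $j\leq i$.}

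Otherwise \ref{z:low} puts all of $a^e_0,\dots,a^e_i$ into $\Low_e$ at $v$. But $a^e_i$ is not in $\Low_e$ at $w$, which contradicts \ref{z:future}.

\paragraph{Step 3)} \emph{For all $i$ and $w$, we have $x_1(w)=a^1_i$ iff $x_2(w)=a^2_i$.}

We use induction on $i$. The case $i=0$ is in \ref{z:parity}. Let $i>0$, let $\{e,e'\}=\{1,2\}$, and suppose that $x_e(w)=a^e_i$. Then $x_{e'}(w)$ is not the $O_{e'}$-element. By \ref{z:back}, it has a $\sigma_{e'}$-predecessor $b$, and $b=x_{e'}(v)$ for some $v$ with $wRv$. By Step~2, $x_e(v)=a^e_j$ with $j\leq i$. The static predicate $\Even_{e'}$ distinguishes $b$ from $x_{e'}(w)$, so $j\neq i$ by \ref{z:parity}. The induction hypothesis gives $b=a^{e'}_j$, and hence $x_{e'}(w)=a^{e'}_{j+1}$. If $j+1<i$, the induction hypothesis would give $x_e(w)=a^e_{j+1}\neq a^e_i$. So $j+1=i$.

\paragraph{Step 4)} \emph{For every $i$, we have $a^2_i=a_{p_i}$, and $a_j$ carries $u_j$ for all $j<p_i$.}

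For $i=0$ this is \ref{z:start}. Assume it for $i$. As $u$ has no accepting letter, none of $a_0,\dots,a_i$ is $x_1(r)$. By \ref{z:low}, $a_i$ is in $\Low_1$ at $r$. By \ref{z:future}, $x_1(w)=a_i$ for some $w$, and then $x_2(w)=a_{p_i}$ by Step~3. Since $i+2<p_i$, condition \ref{z:copy} at $w$ gives the claim for $i+1$.

\medskip
Thus the chain spells all of $u$, which contains a rejecting letter. This contradicts \ref{z:start}.
\end{proof}

Ossona de Mendez, Pilipczuk and Siebertz \cite[Theorem~1.1]{OPS} proved that every class of graphs of unbounded shrub-depth transduces all paths, by a first-order transduction without copying. In our terms, such a class defines paths. We need this for arbitrary binary signatures.

\begin{proposition}
\label{prop:paths}
Every class $\cC$ of finite $\tau$-structures either has bounded shrub-depth or defines paths.
\end{proposition}
\begin{proof}
Put $J=\{0\}\cup(\tau\times\{1,2\})$. For $\fA\in\cC$ with universe $A$, let $G(\fA)$ be the following graph on $A\times J$. Join $(a,0)$ to every other $(a,j)$, and join $(a,(E,1))$ to $(b,(E,2))$ whenever $\fA\models E(a,b)$.

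Suppose first that these graphs have unbounded shrub-depth, so that some formula defines paths in them. Join distinct $a,b\in A$ if a copy of $a$ and a copy of $b$ are consecutive on the path. Quantification over $A\times J$ can be expressed by quantification over $A$ and finite disjunctions. So this graph is definable in an expansion of $\fA$ by unary predicates, by a formula independent of $\fA$. It has degree at most $2|J|$, and a path with $n$ vertices yields a component with at least $n/|J|$ vertices. These components have unbounded diameter, and so contain arbitrarily long induced paths. Hence $\cC$ defines paths.

Suppose instead that all the $G(\fA)$ have $(d,m)$-tree-models. Add the $J$-coordinate and the table to the labels, and identify $a$ with $(a,0)$. Each $E\in\tau$ is then defined in the labelled nest by a fixed first-order formula. For a suitable fixed $k$, the truth of $E(a,b)$ thus depends only on the $\equiv_k$-class of the labelled nest with $a$ and $b$ marked. Take $q$ from Lemma~\ref{lem:comp}. Give $a$ a new label that records, for each $j\leq d$:
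\begin{itemize}
\item[--] the $\equiv_k$-class of the $j$-block of $a$, with $a$ marked, and
\item[--] if $j>0$, the number of $(j-1)$-blocks of each $\equiv_k$-class inside this block, counted up to $q+2$.
\end{itemize}
There are boundedly many new labels. Apply Lemma~\ref{lem:comp} to the blocks containing both $a$ and $b$, from level $\lev(a,b)$ upwards. At each level at most two sub-blocks are marked, and their classes and the counts of the others are known. So the two new labels and $\lev(a,b)$ determine the class of the marked nest. Restricting the nest to $A$ gives a tree-model of $\fA$, and $\cC$ has bounded shrub-depth.
\end{proof}

Proposition~\ref{prop:paths} and Theorem~\ref{thm:undec} show that each of (i) and (ii) implies (iii). This completes the proof of Theorem~\ref{thm:main}.

\section{Logics over expanding or decreasing domains}
\label{sec:varying}

The successor relation of a linear order is definable, but the definition is sensitive to the insertion and deletion of points. Over varying domains this is enough to restore decidability for finite models.

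\begin{theorem}
\label{thm:varying}
Let $\cC$ be a hereditary class of finite $\tau$-structures that is labelled-wqo and has a decidable MSO theory. Then finite $(\bfL,\cC)$-satisfiability is decidable over expanding domains and over decreasing domains.
\end{theorem}

For expanding domains we adapt the well-quasi-order argument of Gabelaia, Kurucz, Wolter and Zakharyaschev~\cite{GKWZ06}, computing bases in the manner of Valk and Jantzen~\cite{VJ}.

\begin{proof}
By Lemma~\ref{lem:qm}, it suffices to decide whether a specification $(\cS,\chi,\chi_0)$ has a finite quasimodel. All coloured structures in this proof are finite, and $\ca\leq\cb$ means that $\ca$ embeds in $\cb$ with colours preserved. Colours can be quantified in MSO, so we can decide whether an MSO sentence holds in some coloured structure. Membership in $\cC$ is decidable too, since a finite structure is described by a sentence.

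\paragraph{Expanding domains.} A \emph{basis} of an MSO sentence is a finite set of its models such that every model embeds one of them. We can compute a basis as follows. While some model embeds none of those found so far, find one by enumeration and add it. This stops because $\leq$ is a wqo.

Let $\cB_0$ be a basis of $\chi\land\chi_0$. Given $\ca$ and one of its demands $\delta$, consider the quasistates $\cb$ such that $\ca\to\cb$ meets $\delta$. Up to isomorphism, they are the models of an MSO sentence, which names the elements of $\ca$ by existential quantifiers. Let $\cB(\ca,\delta)$ be a basis of this sentence. Call a sequence $\ca_0,\dots,\ca_n$ \emph{reduced} if $\ca_0\in\cB_0$, each $\ca_{i+1}$ lies in some $\cB(\ca_i,\delta)$, and there are no $i<j$ with $\ca_i\leq\ca_j$. By K\"onig's lemma there are finitely many reduced sequences, and we can list them.

Let the \emph{rank} $\rho(\ca)$ of a quasistate be the least height of a finite tree of quasistates with root $\ca$ that satisfies \ref{qm:step} and \ref{qm:demand}, or $\infty$ if there is none. For quasistates,
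\begin{equation}
\label{eq:rank}
\ca\leq\cb\quad\Longrightarrow\quad\rho(\ca)\leq\rho(\cb).
\end{equation}
Indeed, replacing the root $\cb$ by its copy of $\ca$ preserves all steps and adds no demands.

Suppose that there is a finite quasimodel. By \eqref{eq:rank}, $\cB_0$ has a member of finite rank. Likewise, if $\rho(\ca)$ is finite, then each $\cB(\ca,\delta)$ has a member of smaller rank. Choosing such members, we build a quasimodel with one child for each demand, in which ranks strictly decrease along branches. By \eqref{eq:rank}, every branch is a reduced sequence, up to isomorphism. This gives a computable bound on the size of the quasimodel, and exhaustive search decides the problem.

\paragraph{Decreasing domains.} Define $\theta_\ell$ by \eqref{eq:theta}. A step now consists of choosing a subset and recolouring it, so each $\theta_\ell$ is again an MSO sentence. Each $\theta_\ell$ implies $\theta_{\ell+1}$, and there is a finite quasimodel iff some $\chi_0\land\theta_\ell$ has a model.

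Let $Y_\ell$ be the class of pairs $(\cb,a)$ such that some substructure of $\cb$ containing $a$ satisfies $\theta_\ell$. Here $\cb$ need not be a quasistate. These classes increase with $\ell$, and they are upward closed under embeddings that preserve the colours and the distinguished point. That order is a wqo, so $Y_\ell=Y_{\ell+1}$ for some $\ell$.

A demand $(a,U)$ can be met by a step to a model of $\theta_\ell$ iff it can be met by a step to some $\cb$ with $(\cb,a)\in Y_\ell$. The reason is that a step remains a step when its target is replaced by a substructure. Hence $Y_\ell=Y_{\ell+1}$ implies that $\theta_{\ell+1}$ and $\theta_{\ell+2}$ are equivalent. We can therefore search for two consecutive equivalent sentences. All later ones are equivalent to them, and it remains to test their conjunction with $\chi_0$.
\end{proof}

By the theorems of Higman and B\"uchi, this applies to finite linear orders. For graphs the hypotheses can be simplified.

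\begin{corollary}
\label{cor:varying}
Let $\cC$ be a hereditary class of finite graphs, and consider finite $(\bfL,\cC)$-satisfiability over expanding domains or over decreasing domains.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\cC$ is $2$-wqo, then the problem is decidable.
\item If $\cC$ has bounded clique-width, then the problem is decidable if and only if $\cC$ is $2$-wqo.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) A hereditary $2$-wqo class of graphs has bounded clique-width and is labelled-wqo \cite[Theorems~1.3 and~1.4]{DMT}. It also has finitely many minimal forbidden induced subgraphs~\cite{DRT}: deleting a vertex from each and colouring its neighbours produces an antichain. The MSO theory of the graphs of any bounded clique-width is decidable~\cite{CE}, and hence so is that of $\cC$. Now apply Theorem~\ref{thm:varying}.

(ii) A hereditary class of bounded clique-width that is not $2$-wqo existentially transduces all paths \cite[Theorem~6]{DL}. Apply Theorem~\ref{thm:undec}.
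\end{proof}

Cographs are $2$-wqo and have unbounded shrub-depth. With a rigid cograph, as with a rigid linear order, finite satisfiability is thus decidable when domains may grow and when they may shrink, but undecidable when they are constant.

\section{Applications to products of modal logics}
\label{sec:products}

A constant domain model is a valuation on the product of the frame $(W,R)$ with the structure $\fA$. A formula of a two-dimensional modal logic therefore translates into a monodic formula with one free variable. The horizontal diamond becomes $\D$, and the vertical operators receive their standard first-order translations.

Let $\mathbf{GrK}^-$ be graded multimodal logic with converse. Its frames are arbitrary structures with binary relations, and its operators say that at least $c$ $E$-successors, or at least $c$ $E$-predecessors, satisfy a formula. It is a notational variant of the description logic $\mathcal{ALCQI}$. Satisfiability for $\bfL\times\mathbf{GrK}^-$ is concept satisfiability for modalised $\mathcal{ALCQI}$, with all roles rigid and no terminological axioms.

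\begin{corollary}
\label{cor:products}
For $\bfL\in\{\Kfour,\Sfour,\GL,\Grz\}$, satisfiability in product frames is decidable for $\bfL\times\mathbf{GrK}^-$ and for $\bfL\times\Diff$.
\end{corollary}
\begin{proof}
Let $d\geq1$ bound the nesting of vertical operators in a given formula of $\bfL\times\mathbf{GrK}^-$. Unravel the vertical frame from the point of evaluation into the tree of walks that may traverse edges in either direction but never immediately retrace an edge. This preserves the numbers of successors and of predecessors of each kind, so it preserves truth in the product. We may then cut the tree at depth $d$.

Label each node by its depth, and by the name and direction of the edge to its parent. Put $a\sim_jb$ if $a=b$, or if $a$ and $b$ lie in a common subtree rooted at depth $d-j$. A node $b$ of depth $i+1$ is a child of a node $a$ of depth $i$ iff $\lev(a,b)\leq d-i$. So the tree has a tree-model whose table is computable from the formula. Conversely, every labelled $d$-nest defines a vertical frame through this table. Fixing the labels by \eqref{eq:static}, we obtain a reduction to satisfiability over $d$-nests, and the procedure of Section~\ref{sec:constant} is uniform in $d$.

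Every rooted frame for the logic of elsewhere $\Diff$ is a p-morphic image of a frame $(D,\neq)$. So $\bfL\times\Diff$ is covered by Theorem~\ref{thm:main} with $\tau=\emptyset$.
\end{proof}

The first of these problems contains $\Kfour\times\K$ when $\bfL=\Kfour$, and that logic is non-elementary~\cite{GJL}. Hence there is no elementary time bound for satisfiability over $d$-nests that is uniform in $d$.

\section{Discussion}
\label{sec:discussion}

Over constant domains, Theorem~\ref{thm:main} leaves no hereditary class of binary structures unclassified. Over varying domains our results are less complete, in two respects. First, the converse in Corollary~\ref{cor:varying} assumes bounded clique-width. Outside that range we have undecidability only for classes that define paths existentially.

\begin{question}
\label{q:cw}
Is finite satisfiability over expanding domains, or over decreasing domains, undecidable for every hereditary class of graphs of unbounded clique-width?
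\end{question}

Second, Theorem~\ref{thm:varying} concerns finite models. Its proof compares finite structures and uses induction on finite trees, and neither is available in general.

\begin{question}
Is unrestricted $(\Kfour,\cC)$-satisfiability over expanding domains decidable for every hereditary $2$-wqo class $\cC$ of graphs?
\end{question}

The procedure of Section~\ref{sec:constant} applies to rigid relations of any arity that are first-order definable in a labelled nest, and the proof of Theorem~\ref{thm:undec} does not depend on arity. Extending the classification to higher arities is therefore a question of structure theory, centred on Proposition~\ref{prop:paths}. Finally, we have not determined the exact complexity of satisfiability over $d$-nests as a function of $d$.

\begin{thebibliography}{99}\small

\bibitem{AHKV} R.~Alur, T.~A. Henzinger, O.~Kupferman and M.~Y. Vardi. Alternating refinement relations. In \emph{CONCUR 1998}, LNCS 1466, 163--178.

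\bibitem{AHKMW} A.~Artale, C.~Hampson, R.~Kontchakov, A.~Mazzullo and F.~Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165, 2025.

\bibitem{CE} B.~Courcelle and J.~Engelfriet. \emph{Graph Structure and Monadic Second-Order Logic}. Cambridge University Press, 2012.

\bibitem{DRT} J.~Daligault, M.~Rao and S.~Thomass\'e. Well-quasi-order of relabel functions. \emph{Order} 27 (2010), 301--315.

\bibitem{DL} M.~Dumas and A.~Lopez. Well-quasi-ordered classes of bounded clique-width. In \emph{LICS 2026}, LIPIcs 380, 38:1--38:24. Numbering as in arXiv:2601.18571.

\bibitem{DMT} J.~Duron, N.~M\"ahlmann and S.~Toru\'nczyk. Hereditary 2-WQO graph classes have bounded clique-width. arXiv:2607.10939, 2026.

\bibitem{GKWZ} D.~M. Gabbay, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

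\bibitem{GKWZ05} D.~Gabelaia, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. Products of `transitive' modal logics. \emph{Journal of Symbolic Logic} 70 (2005), 993--1021.

\bibitem{GKWZ06} D.~Gabelaia, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. \emph{Annals of Pure and Applied Logic} 142 (2006), 245--268.

\bibitem{GH} J.~Gajarsk\'y and P.~Hlin\v{e}n\'y. Kernelizing MSO properties of trees of fixed height, and some consequences. \emph{Logical Methods in Computer Science} 11(1), 2015.

\bibitem{Ganian} R.~Ganian, P.~Hlin\v{e}n\'y, J.~Ne\v{s}et\v{r}il, J.~Obdr\v{z}\'alek and P.~Ossona de Mendez. Shrub-depth: capturing height of dense graphs. \emph{Logical Methods in Computer Science} 15(1), 2019.

\bibitem{GJL} S.~G\"oller, J.~C. Jung and M.~Lohrey. The complexity of decomposing modal and first-order theories. \emph{ACM Transactions on Computational Logic} 16(1), 2015.

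\bibitem{Hampson} C.~Hampson. Decidable fragments of first-order modal logics with counting quantifiers over varying domains. arXiv:1812.06341, 2018.

\bibitem{HK12} C.~Hampson and A.~Kurucz. On modal products with the logic of `elsewhere'. In \emph{Advances in Modal Logic} 9 (2012), 339--347.

\bibitem{HK15} C.~Hampson and A.~Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. \emph{ACM Transactions on Computational Logic} 16(3), 2015.

\bibitem{HWZ} I.~Hodkinson, F.~Wolter and M.~Zakharyaschev. Decidable fragments of first-order temporal logics. \emph{Annals of Pure and Applied Logic} 106 (2000), 85--134.

\bibitem{KM} R.~M. Karp and R.~E. Miller. Parallel program schemata. \emph{Journal of Computer and System Sciences} 3 (1969), 147--195.

\bibitem{Kripke} S.~A. Kripke. The undecidability of monadic modal quantification theory. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 8 (1962), 113--116.

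\bibitem{OPS} P.~Ossona de Mendez, M.~Pilipczuk and S.~Siebertz. Transducing paths in graph classes with unbounded shrubdepth. arXiv:2203.16900, 2022.

\bibitem{Shelah} S.~Shelah. The monadic theory of order. \emph{Annals of Mathematics} 102 (1975), 379--419.

\bibitem{VJ} R.~Valk and M.~Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. \emph{Acta Informatica} 21 (1985), 643--674.

\bibitem{WZ} F.~Wolter and M.~Zakharyaschev. Decidable fragments of first-order modal logics. \emph{Journal of Symbolic Logic} 66 (2001), 1415--1438.

\end{thebibliography}

\end{document}
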